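# Instance-Optimal Experimental Design under Linear and Polynomial Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchi-Levi, Wang and Zheng found the worst-case regret rate of experiments with linear trends and asked for instance-dependent bounds under linear and polynomial trends. We give such bounds with exact leading constants. There are $K$ arms, the horizon $T$ is known, the noise is Gaussian, and the means are fixed polynomials of degree at most $d$ with bounded coefficients and a unique long-run best arm. We compare designs that have subpolynomial regret on generic instances and make at most $T^{\beta+o(1)}$ clearly inferior assignments in the worst case, where $\beta<1$. The optimal cost of an inferior arm is governed by the degree $k$ of its gap. It has order $\sqrt{\log T}$ with a gap-free constant if $k=d$, order $\log^2T$ if $k=0$, and is polynomial in $T$ in between. One design attains all three constants, and for linear trends it can also keep $\widetilde O(\sqrt T)$ worst-case regret. For linear trends we further find the leading term of the Bayes regret for every bounded positive prior density. With two arms and a wide range of regret budgets, we find the exact trade-off between regret and forecast error.

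## 1 Introduction

An adaptive experiment should give few participants an inferior treatment. For stationary outcomes, Lai and Robbins [10] showed how few is possible. With Gaussian noise of variance $\sigma^2$, an arm that trails by $\Delta$ costs about $(2\sigma^2/\Delta)\log T$ in welfare loss, or regret. This describes the experiment actually being run, which a worst-case bound does not.

Treatment effects often drift, for example when resistance to a drug builds up. Simchi-Levi, Wang and Zheng [16] model the drift by linear trends and obtain a worst-case regret of order $\sqrt T$ up to logarithms. They leave instance-dependent regret open for linear and polynomial trends, and note that it is unclear what should replace the gap $\Delta$.

Consider two drugs whose outcomes separate by $c$ per period. Giving the worse drug in period $t$ costs about $ct$ and yields about $c^2t^2/(2\sigma^2)$ units of log-likelihood. Evidence grows quadratically in its cost, so one well-timed patient is worth more than many early ones. If instead the two trends are parallel, no early observation can exclude a tiny slope that reverses their order later, and the comparison must be repeated throughout. We therefore ask *which features of an instance determine its regret* and *whether one design can be optimal for all of them*.

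### 1.1 Main results and contribution

Suppose an inferior arm trails the unique long-run best arm by $ct^k$ plus lower-order terms. The pair $(k,c)$ replaces the classical gap. Under Gaussian noise and a known horizon, the optimal cost of that arm among consistent, $\beta$-reliable designs (Section 2.1) is as follows, up to a factor $1+o(1)$.

| Degree of the gap | Optimal cost |
|---|---|
| $k=d$ | $\sigma\sqrt{2(d+1)\log T}$ |
| $0<k<d$ | $\chi_{d,k}\,c^{1-k/d}\,\big(2(1-\beta)\sigma^2\log T\big)^{k/(2d)}\,T^{k(d-k)/d}$ |
| $k=0$ | $d(d+1)(1-\beta)^2\sigma^2(\log T)^2/c$ |

Here $\chi_{d,k}$ is the value of an extremal problem for monic polynomials. None of the three costs has order $\log T$.

**The instance optimal design** attains the sum of these costs without knowing the instance. In the two-armed linear model of [16], it can keep $\widetilde O(\sqrt T)$ worst-case regret while losing $(2+o(1))\sigma\sqrt{\log T}$ whenever the slopes differ. On parallel trends with gap $c$ it then loses $(1+o(1))\sigma^2\log^2T/(2c)$, and no design with that worst-case guarantee loses less.

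**The Bayes optimal design** for linear trends has regret $(2+o(1))(K-1)\sigma\sqrt{\log T}$ under every bounded positive prior density. In stationary experiments the Bayes regret has order $\log^2T$, with a constant that depends on the prior [9].

**The Pareto optimal design** for two non-parallel linear trends forecasts the post-experiment effect with relative error $(1+o(1))\sigma/B$. This holds for regret budgets $\sqrt{\log T}\ll B\ll T$.

### 1.2 Literature Review

**Experiments with trends.** The closest work is [16], whose journal version [17] adds higher-order trends and time-varying noise. The trade-off between regret and estimation is studied for stationary arms in [15] and for current effects under drift in [14]. To our knowledge, no instance-optimal rate was known for the unbounded trends of [16].

**Instance optimality.** The theory of [10] extends to stationary structured models [5], linear bandits [11] and contexts drawn from a fixed distribution [6]. There an informative action remains available at the same price, whereas here it does not. We borrow the scheme of estimating, following a plan and falling back from [11]. Using a pilot to aim slightly past a test threshold is an idea from multistage testing (see, e.g., [12]). Our changes of measure follow [10] and [3]. The log-determinant potential is standard in upper bounds (see, e.g., [1]), and we also use it to obtain a sharp lower bound.

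**Decision-making under non-stationarity.** For bounded means, worst-case rates are available for smooth [7, 18] and piecewise polynomial [13] trends, and gap-dependent bounds appear in [8, 18]. It is shown in [4] that guarding against abrupt changes raises the regret on stationary instances. Our case $k=0$ gives the exact price of guarding against a polynomial trend.

Complete proofs are in the appendices.

## 2 Experimental Design with Polynomial Trends

### 2.1 Formulation

Fix known $K\ge2$, $d\ge1$ and $S,\sigma>0$. The potential outcome of arm $a\in\{1,\dots,K\}$ in round $t\le T$ is
$$r_t(a)=\mu_a(t)+\varepsilon_{a,t},\qquad \mu_a(t)=\theta_a^\top\phi(t),\qquad \phi(t)=(1,t,\dots,t^d)^\top ,$$
with independent $N(0,\sigma^2)$ noise. The instance $\nu=(\theta_1,\dots,\theta_K)$ lies in $\mathcal E_d=\{\nu:\|\theta_a\|<S\text{ for all }a\}$.

A design specifies a possibly randomized policy for each horizon. The policy plays $a_t$ and observes $r_t=r_t(a_t)$. We write
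$$\Delta_t=\max_a\mu_a(t)-\mu_{a_t}(t),\qquad R_\nu(T)=\mathbb E_\nu\sum_{t\le T}\Delta_t,\qquad \ell=\log T .$$

An instance is *regular* if one arm $a^*$ is strictly best for all large $t$. This fails only when the best polynomial is duplicated. For $a\ne a^*$, let $k_a$ be the degree of $\mu_{a^*}-\mu_a$ and let $c_a>0$ be its leading coefficient. A regular instance is *diverging* if every $k_a$ equals $d$. Almost every instance is diverging.

A design is *consistent* if $R_\nu(T)\le T^{o(1)}$ for every diverging $\nu$. For $0\le\beta<1$, it is *$\beta$-reliable* if for every $\epsilon>0$,
$$\sup_{\nu\in\mathcal E_d}\mathbb E_\nu\,\#\{t\le T:\Delta_t>\epsilon\}\le T^{\beta+o(1)} .$$

**Remark 1.** Consistency is the requirement of [10], imposed only on diverging instances. Reliability is a mistake bound in the spirit of [2]. Every design with worst-case regret $\widetilde O(T^\beta)$ is $\beta$-reliable, so the class $\Pi_\beta$ of [16] is covered.

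For a finite multiset $X\subset(0,\infty)$ and $0<k<d$, put
$$M(X)=\min_{p\text{ monic},\ \deg p=d}\ \sum_{x\in X}p(x)^2,\qquad \chi_{d,k}=\inf\Big\{\sum_{x\in X}x^k: M(X)\ge1\Big\}.$$
Taking $p=x^d$ shows $\chi_{d,k}\ge1$. Dilating any $d+1$ distinct points shows that it is finite. We denote by $\Lambda_T(k,c)$ the cost in the table of Section 1.1.

### 2.2 Design of Experiments with Polynomial Trends

Our design, *Confirm, Classify and Audit* (CCA), first tries to settle the experiment with one late observation of each inferior arm. If this fails, it learns the degree of each gap and then audits each arm on a schedule suited to that degree. If an audit contradicts the plan, it falls back on optimism.

The *slots* of arm $a$ are the rounds $t\equiv a\pmod K$. For a set $X$ of rounds, let $\hat\mu_a^X$ be the least-squares polynomial of degree at most $d$ fitted to arm $a$ on $X$. Its standard error at $t$ is
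$$\mathrm{se}_X(t)=\sigma\|\phi(t)\|_{V_X^{-1}},\qquad V_X=\sum_{t'\in X}\phi(t')\phi(t')^\top,$$
taken to be infinite if $|X|\le d$. Set
$$\eta=\ell^{-1/(8d)},\qquad z=\sqrt{2(d+1)\ell},\qquad \gamma(t)^2=2\log^+(t/T^\beta)+\sqrt\ell .$$
The description below applies for large $T$. For smaller $T$ the design may play arbitrarily.

**Algorithm 1: CCA($\beta$)**

*Phase 1: Confirmation.*

1. Up to round $n_1=\lceil\ell^{1/(5d)}\rceil$, play each arm in its slots and fit it. Let $\tilde a$ have the largest fitted coefficient of $t^d$. Let $\tilde c_a$ be the larger of $\eta$ and the shortfall of $a$ in this coefficient.
2. Up to round $n_2=\lceil\ell^{2/(3d)}\rceil$, play $\tilde a$, except that each $a\ne\tilde a$ is played once. This happens in its first slot $t_a$ after $\max\{n_1,((1+\eta)\sigma z/\tilde c_a)^{1/d}\}$.
3. Let $\tilde\mu$ be the fit of $\tilde a$ on its slots in $(n_1,n_2]$. If $\tilde\mu(t_a)-r_{t_a}\ge(1+\eta/2)\sigma z$ for all $a\ne\tilde a$, commit to $\tilde a$ until round $T$.

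*Phase 2: Classification.* Let $T_{d+1}=n_2$ and $T_j=\lceil\ell^{3/(2j+2)}\rceil$ for $0\le j\le d$.

4. For $j=d,\dots,0$, run stage $j$ on $(T_{j+1},T_j]$. Play every unlabelled arm in its slots, and give the other rounds to any unlabelled arm. Fit each of these arms on its slots in this stage. An arm whose fitted coefficient of $t^j$ falls short of the largest by at least $\eta$ receives *label* $j$. Call its shortfall $\hat c_a$, capped at $2S+1$.
5. Discard the arms with label $d$. If several arms remain unlabelled, go to the fallback. Otherwise the unlabelled arm $\hat a$ is the *leader*.

*Phase 3: Audit.* After round $T_0$, play the leader except as specified below. Let $\hat\mu_\tau$ be its fit on its slots in $(T_0,\tau)$. For each undiscarded arm $a$ with label $k$, put $\hat g_{\tau,X}=\hat\mu_\tau-\hat\mu_a^X$ and $s=T^{1-k/d}$.

6. *Routine audits.* Play $a$ in the following slots, and let $X_a(t)$ be the set of those before round $t$.
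   - If $k=0$, use slot $t$ exactly when $\mathrm{se}_{X_a(t)}(t)>(1-2\eta)\hat c_a/\gamma_0(t)$. Here $\gamma_0=\gamma$ if no label lies strictly between $0$ and $d$, and $\gamma_0\equiv\ell$ otherwise.
   - If $k>0$, use the first slot after each power of two in $(T_0,s/2]$.
7. *Tests.* In every slot $t\ge\ell^3$ of $a$ in which it is not played, go to the fallback unless $|\hat g_{t,X_a(t)}(t)-\hat c_at^k|\le\eta\hat c_at^k$.
8. *Exams, if $k>0$.* Also play $a$ on a set $X'$ of its slots in $(s,\ell s]$ that minimizes $\sum_{t\in X'}t^k$ subject to
$$\mathrm{se}_{X'}(t)\le(1-2\eta)\hat c_at^k/\gamma(T)\quad\text{for all }t\in(\ell s,T].\tag{1}$$
In the first round $\tau>\ell s$, discard $a$ if $\hat g_{\tau,X'}(t)\ge(1-\eta)\hat c_at^k$ for all $t\in[\tau,T]$. If this fails, repeat the exam with a set $X''$ of $d+1$ evenly spread slots in $(\ell^2s,2\ell^2s]$, deciding in the first round $\tau>2\ell^2s$. After a second failure, go to the fallback.

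*Fallback.*

9. Using fresh data, play the undiscarded arm that maximizes $\hat\theta_a^\top\phi(t)+\ell\|\phi(t)\|_{V_a^{-1}}$. Here $V_a=I+\sum\phi\phi^\top$ and $\hat\theta_a$ is the ridge estimate.
10. If $d=1$ and the fallback starts in round $\tau$, interrupt it at rounds $\tau,2\tau,4\tau,\dots$ to play each remaining arm once. Discard the arms whose outcome trails the largest by more than $\ell$.

**Theorem 1.** *Let $0\le\beta<1$. CCA($\beta$) is consistent and $\beta$-reliable, and on every regular $\nu\in\mathcal E_d$,*
$$R_\nu(T)\le(1+o(1))\sum_{a\ne a^*}\Lambda_T(k_a,c_a).$$
*If $d=1$, then also $\sup_{\nu\in\mathcal E_1}R_\nu(T)=\widetilde O(T^{\max\{\beta,1/2\}})$. These claims hold for any independent, centered, $\sigma$-sub-Gaussian noise.*

All audit schedules are fixed at the end of Phase 2. This matters for the constants. Confidence bounds for adaptively chosen rounds carry an extra $\log\det V$ term, which under a trend has the same order as $\log T$.

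### 2.3 Optimality of the Design

Fix a regular $\nu$ and an arm $a\ne a^*$. Let $Q_a=\sum_t\Delta_t\mathbf 1\{a_t=a\}$ be the regret due to that arm.

**Lemma 1.** *If $k_a=d$, every consistent design has $\mathbb E_\nu Q_a\ge(1-o(1))\Lambda_T(d,c_a)$.*

Abandoning the wrong arm costs order $T^{d+1}$, so the design needs $(d+1)\ell$ units of evidence. A regret of $Q$ buys at most about $Q^2/(2\sigma^2)$ units, with equality when it is spent in one round.

**Lemma 2.** *If $0<k_a<d$, every $\beta$-reliable design has $\mathbb E_\nu Q_a\ge(1-o(1))\Lambda_T(k_a,c_a)$.*

Here a hidden term of order $T^{k-d}t^d$ could reverse the ranking just before the horizon. It becomes visible only near round $T^{1-k/d}$, when one observation already has polynomial cost.

**Lemma 3.** *If $k_a=0$, every $\beta$-reliable design has $\mathbb E_\nu Q_a\ge(1-o(1))\Lambda_T(0,c_a)$.*

The current mean of the arm must be known accurately at all times. This forces the determinant of its information matrix to grow like $t^{d(d+1)}$. The same accuracy implies that each new observation raises the determinant very little.

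Since $R_\nu(T)\ge\sum_{a\ne a^*}\mathbb E_\nu Q_a$, Theorem 1 and Lemmas 1–3 give the main result.

**Theorem 2 (Instance Optimal Design).** *Let $0\le\beta<1$. On every regular $\nu\in\mathcal E_d$, every consistent and $\beta$-reliable design satisfies*
$$\liminf_{T\to\infty}\frac{R_\nu(T)}{\sum_{a\ne a^*}\Lambda_T(k_a,c_a)}\ge1 .$$
*CCA($\beta$) belongs to this class, and its ratio tends to $1$ on every regular instance.*

In particular, for $d\ge2$ no $\beta$-reliable design has subpolynomial regret on all instances. For $d=1$, the $\sqrt{\log T}$ law survives averaging over instances, including nearly parallel ones, with no restriction on the design.

**Theorem 3 (Bayes Optimal Design).** *Let $d=1$, and let the prior $P$ have a bounded, almost everywhere positive density on $\mathcal E_1$. Then*
$$\inf_{\rm designs}\int R_\nu(T)\,dP(\nu)=(2+o(1))(K-1)\sigma\sqrt{\log T}.$$
*One design attains this for all such priors.*

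A late observation is also the best way to spend regret on forecasting. Let $g=\mu_1(t_T)-\mu_2(t_T)$ be the treatment effect at given dates $t_T\ge T$.

**Theorem 4 (Pareto Optimal Design).** *Let $d=1$ and $K=2$, and let $B=B_T$ satisfy $B/\sqrt{\log T}\to\infty$ and $B/T\to0$. Let $U\subset\mathcal E_1$ be a closed ball of positive radius consisting of diverging instances. If $\sup_UR_\nu(T)\le(1+o(1))B$, then every estimator $\hat g$ has*
$$\sup_{\nu\in U}\sqrt{\mathbb E_\nu(\hat g/g-1)^2}\ge(1-o(1))\,\sigma/B .$$
*One design and estimator attain both bounds for all such $U$.*

Thus forecast error falls like $\text{Regret}^{-1}$, compared with $\text{Regret}^{-1/2}$ in stationary experiments [15]. The rate $\text{Regret}^{-1/4}$ of [16] concerns the $l_1$ error of both coefficients, which is dominated by the intercept.

## 3 Discussion

Theorems 1 and 2 give exact asymptotics for fixed coefficients as $T$ grows. Their relative error terms decay slowly, and CCA is not tuned for moderate horizons. The first exam is defined by a combinatorial minimization, although the proof shows that rescaling a fixed, nearly optimal multiset is nearly as good.

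For $d\ge2$, our uniform guarantee counts inferior assignments, and we do not claim minimax optimal regret. Confirmation by one observation also relies on light-tailed noise and on a trend that persists over a known horizon. The corresponding laws for heavy tails or saturating trends remain to be found.

## 4 Conclusion

Under polynomial trends, the degree and leading coefficient of each gap take over the role of the stationary gap. Among consistent and reliable designs, a gap of full degree is cheaper to learn than a stationary one. A constant gap costs an extra factor of order $\log T$, and a gap of intermediate degree has polynomial cost. One design attains the exact constant in all three cases.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $T$ is large and $m=d(d+1)$. Constants $C$ may change from line to line. They depend on $K,d,S,\sigma,\beta$ and on anything explicitly fixed. A probability is *negligible* if it is $o(\ell^{-j})$ for every $j$.

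### A.1 Preliminaries

**(P1) Concentration.** Suppose an arm and a set $X$ are chosen before the first round of $X$. Put $Z_X=\|\hat\theta_a^X-\theta_a\|_{V_X}/\sigma$, so that $|\hat\mu_a^X(t)-\mu_a(t)|\le Z_X\,\mathrm{se}_X(t)$ for all $t$. Sub-Gaussian tails give
$$\mathbb P\big(\hat\mu_a^X(t)-\mu_a(t)\le-x\,\mathrm{se}_X(t)\big)\le e^{-x^2/2},\qquad \mathbb P(Z_X>x)\le2(d+1)e^{-x^2/(2d+2)} .$$

**(P2) Interpolation.** Suppose $X$ contains $n$ disjoint groups, each of $d+1$ points of $[0,u]$ at mutual distances at least $u/C$. Lagrange interpolation gives $V_X\succeq(n/C)\,\mathrm{diag}(1,u^2,\dots,u^{2d})$. Hence $\mathrm{se}_X(t)\le Cn^{-1/2}\max\{1,t/u\}^d$, and the fitted coefficient of $t^j$ has error at most $CZ_Xn^{-1/2}u^{-j}$. The slots of an arm in $(u/2,u]$ contain at least $u/C$ such groups.

**(P3) Determinants.** Let $f$ be $\phi$ or $\psi(t)=(t,\dots,t^d)^\top$, and let $V\succ0$ have the matching size.

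- If the diagonal entry of $V$ for $t^j$ is at most $Ny^{2j}$ for every $j$, with $N\ge1$, then $\log\det V\le m\log y+(d+1)\log N$. This is Hadamard's inequality.
- If $f^\top V^{-1}f\le1$ at $d+1$ points of $[y/2,y]$ at mutual distances at least $y/C$, then $\log\det V\ge m\log y-C$. Indeed, let $F$ be a square matrix whose columns are values of $f$ at distinct such points. Hadamard's inequality gives $\det(F^\top V^{-1}F)\le1$, and Vandermonde's formula gives $(\det F)^2\ge y^m/C$.

We also use two results of [1]. First, with probability $1-\delta$, the ridge estimate of an arm satisfies $\|\hat\theta_a-\theta_a\|_{V_a}\le\sigma\sqrt{\log\det V_a+2\log(1/\delta)}+S$ at all times. Second, the sum of $\min\{1,\|\phi(t)\|^2_{V_a^{-1}}\}$ over the plays of that arm is at most twice the final $\log\det V_a$.

Define every scheduled fit through the potential outcomes, whether or not its schedule is completed. Let $G$ be the event that

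1. $Z_X\le C\sqrt\ell$ for all $O(T)$ fits scheduled in Phases 1–3;
2. $|\varepsilon_{a,t}|\le C\sqrt\ell$ for all $a$ and $t$;
3. $\varepsilon_{a,t_a}\ge-\sigma z$ for every confirmation round $t_a$;
4. $\|\hat\theta_a-\theta_a\|_{V_a}\le\ell$ throughout the fallback.

Then $\mathbb P(G^c)\le CT^{-d-1}$ uniformly in $\nu$. Since $\sum_t\Delta_t\le CT^{d+1}$, the event $G^c$ contributes $O(1)$ to all expectations below.

**Lemma 4.** *Measure the regret of the fallback against the best arm, in each round, of its starting set. On $G$:*

*(i) for $\epsilon\le1$, at most $C\ell^3/\epsilon^2$ rounds have regret above $\epsilon$;*

*(ii) if $d=1$, the means in that set differ by at most $\Gamma$ in the starting round, and its two largest slopes differ by at least $b\ge0$, then the regret is at most $C(\Gamma+\ell^2+\ell^{3/2}\sqrt{\min\{T,\ell/b\}})$.*

*Proof.* First let $d=1$, and let $b_a$ be the slope deficit of $a$ within the starting set. At an interruption in round $u$, the outcome of $a$ is $\theta_{a,1}u+O(\sqrt\ell)$. So a steepest arm is never discarded. A discarded arm has $b_au\ge\ell/2>2S$ and is dominated from then on. A retained arm has $b_au\le2\ell$.

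For any $d$, let $w_t=\|\phi(t)\|_{V_{a_t}^{-1}}$. In an optimistic round the regret is at most $2\ell w_t$, and $\sum\min\{1,w_t^2\}\le C\ell$. Interruptions take $O(\ell)$ rounds. This proves (i).

For (ii), the first interruption costs $O(\Gamma+1)$, and every later round costs at most $C\ell$. So an optimistic round costs at most $C\ell\min\{1,w_t\}$. At most $\min\{T,4\ell/b\}$ such rounds have more than one arm remaining. Cauchy–Schwarz completes the proof. ∎

### A.2 Phases 1 and 2

*A commitment is correct on $G$, for every instance.* We have $t_a\le C(z/\eta)^{1/d}\le C\ell^{5/(8d)}<n_2$. By (P2), the error of $\tilde\mu(t_a)$ is at most $C\sqrt{\ell/n_2}=o(\eta z)$. So if step 3 commits, the polynomial $f=\mu_{\tilde a}-\mu_a$ satisfies $f(t_a)\ge\eta\sigma z/4$. For $t\ge t_a$, bounded coefficients give
$$\frac{f(t)}{t^d}\ge\frac{f(t_a)-Ct_a^{d-1}}{t_a^d}>0,$$
because $t_a^{d-1}\le Cz^{1-1/d}/\eta=o(\eta z)$. No regret is incurred after a commitment. The first $n_2$ rounds cost at most $Cn_2^{d+1}\le C\ell^{4/3}$.

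*Label $d$ is safe on $G$, for every instance.* In stage $j$, the fitted coefficients of $t^j$ have error at most $C\sqrt\ell\,T_j^{-j-1/2}\le C\ell^{-1/4}=o(\eta)$. An arm with label $d$ therefore trails the stage's top arm by at least $\eta/2$ in the true coefficient of $t^d$. That top arm does not have label $d$, and it dominates after round $C/\eta\le T_0$.

*On a fixed regular instance, the labels are correct on $G$.* By downward induction, the arms entering stage $j$ are $a^*$ and those with $k_a\le j$. Their true shortfalls are $c_a$ if $k_a=j$, and zero otherwise. Hence $\hat a=a^*$, arm $a$ receives label $k_a$, and $\hat c_a=c_a+o(\eta)$. Stage $j$ costs at most $CT_j^{j+1}\le C\ell^{3/2}$.

*Diverging instances.* Fix one. Outside a negligible event, the fits of step 1 have $Z_X\le\ell^{1/50}$, and $|\varepsilon_{a,t_a}|\le\ell^{1/50}$. The errors in their leading coefficients are then at most $C\ell^{1/50-1/5}=o(\eta)$. Thus $\tilde a=a^*$, each $t_a$ has order $\ell^{1/(2d)}$, and
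$$\mu_{a^*}(t_a)-\mu_a(t_a)=(1+\eta+o(\eta))\sigma z .$$
On $G$ the design then commits, with regret at most $Cn_1^{d+1}+(K-1)(1+o(1))\sigma z$, where $n_1^{d+1}\le C\ell^{2/5}$. On the rest of $G$ the regret is at most $C\ell^{3/2}$, since Phase 2 discards every inferior arm. This proves the regret bound on diverging instances, and hence consistency.

### A.3 The cost of the audits

**Label $0$.** Let $N_a$ be the number of scheduled routine audits. The first $d+1$ slots are audits, and they give $\det V\ge1$. Let $D_y$ be the log-determinant formed from these and all further audits up to time $y$. Put $v(t)=(1-2\eta)\hat c_a/\gamma_0(t)$.

A further audit in round $t$ raises $D$ by at least $\log(1+v(t)^2/\sigma^2)$. Since $v\ge\eta/(2\ell)$ and $D_T\le C\ell$, we get $N_a\le C\ell^4$ on every instance. Then (P3) gives $D_T\le m\ell+C\log\ell$.

For $y\ge\ell^5$, the interval $[y/2,y]$ contains $d+1$ unaudited slots at mutual distances at least $y/C$. At each of them the standard error is at most $v\le\sigma$, and later audits only reduce it. So (P3) gives $D_y\ge m\log y-C$. Using $D_y\ge0$ for smaller $y$, we obtain
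$$D_T-D_y\le m\log(T/y)+C\log\ell\qquad(1\le y\le T).$$
Now suppose $\gamma_0=\gamma$ and $\hat c_a\to c_a>0$. Since $v\to0$ uniformly,
$$N_a\le d+1+(1+o(1))\frac{\sigma^2}{c_a^2}\sum_t\gamma(t)^2(D_t-D_{t-1}).$$
The sum is at most $\sqrt\ell\,D_T+2\int_{T^\beta}^T(D_T-D_y)\,dy/y\le(m(1-\beta)^2+o(1))\ell^2$. Therefore
$$c_aN_a\le(1+o(1))\Lambda_T(0,c_a).\tag{2}$$

**Label $0<k<d$.** Here $d\ge2$, and $(t/s)^d\le t^k$ for $t\le T$. Apply (P2) to three sets.

- The last $d+1$ routine audits give $\mathrm{se}_{X_a(t)}(t)\le C\max\{1,t/s\}^d\le\hat c_at^k/\ell^2$ for $\ell^3\le t\le3\ell^2s$. This range contains all tests of the arm.
- The second exam has $\mathrm{se}_{X''}(t)\le Ct^k/\ell^{2d}\le\hat c_at^k/\ell^2$ for $2\ell^2s<t\le T$.
- A set of $d+1$ evenly spread slots in $(\ell s/2,\ell s]$ has standard error at most $Ct^k/\ell^d$ on $(\ell s,T]$, and so satisfies (1). Hence $X'$ exists and $|X'|\le C\ell^k$.

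Now suppose $\hat c_a\to c_a>0$. Put $u=(\sigma\gamma(T)/c_a)^{1/d}s$, so that $s\ll u\ll\ell s$. Fix a multiset $X$ with $M(X)>1$, and round the points $ux$, $x\in X$, to distinct slots. Their rescaled Gram matrix converges to that of $X$, whose inverse has last diagonal entry $1/M(X)$. Uniformly for $t\in(\ell s,T]$, their standard error is therefore
$$(1+o(1))\frac{\sigma(t/u)^d}{\sqrt{M(X)}}\le(1+o(1))\frac{c_at^k}{\gamma(T)\sqrt{M(X)}} .$$
So they satisfy (1). Taking the infimum over $X$,
$$c_a\sum_{t\in X'}t^k\le(1+o(1))c_a\chi_{d,k}u^k=(1+o(1))\Lambda_T(k,c_a).\tag{3}$$

**Precision.** In every test or exam, the set $X$ used for arm $a$ satisfies
$$\mathrm{se}_X(t)\le(1-2\eta)\hat c_at^k/\gamma(t).\tag{4}$$
On $G$, the leader's fit $\hat\mu_\tau(t)$ has error at most $C\sqrt{\ell/\tau}\,(t/\tau)^d$ for $t\ge\tau\ge\ell^3$. In every test or exam this is at most
$$Ct^k/\ell=o(\eta\hat c_at^k).\tag{5}$$

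### A.4 Regret on the remaining regular instances

Fix a regular instance that is not diverging, and work on $G$. By A.2, Phases 1 and 2 cost $O(\ell^{3/2})$. If Phase 3 is reached, then $\mu_{\hat a}(t)-\mu_a(t)=(\hat c_a+o(\eta))t^{k_a}$ for $t\ge\ell^3$. By (5), a test or exam can fail only if
$$Z_X\,\mathrm{se}_X(t)\ge\eta\hat c_at^{k_a}/2\tag{6}$$
for a relevant $t$. By (4), this requires $Z_X\ge\ell^{1/8}/2$. Only polylogarithmically many sets $X$ occur for the labelled arms, so by (P1) the probability of any failure is negligible.

Suppose every $k_a$ is $0$ or $d$. The audits cost the amount in (2). The fallback has negligible probability. Its arms have constant gaps, so it costs $O(\ell^3)$ by Lemma 4(i). The claimed bound follows.

Suppose instead that some $k_a$ lies strictly between $0$ and $d$. All tests and second exams then have $\mathrm{se}_X(t)\le\hat c_at^{k_a}/\ell$. For them, (6) would require $Z_X\ge\eta\ell/2$, which $G$ excludes. So the fallback is never used. Arms with label $0$ cost $O(\ell^4)$. For an arm with label $0<k<d$, the routine audits cost $O(s^k)$, and the second exam costs $O((\ell^2s)^k)$ with negligible probability. Both are $o(\Lambda_T(k,c_a))$ in expectation. The first exam is covered by (3).

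### A.5 Uniform guarantees

Let $\nu$ be arbitrary, and let $a$ have a label below $d$. Call a round $t\ge\ell^3$ *missed for $a$* if $\mu_a(t)>\mu_{\hat a}(t)$ and either Phase 3 is running or an exam has discarded $a$. These rounds form at most $d+1$ intervals.

Consider a missed slot $t$ of $a$ in which it is not played. Either the test at $t$ or an exam covering $t$ was passed. On $G$, (4) and (5) then imply
$$\hat\mu_a^X(t)-\mu_a(t)\le-\gamma(t)\,\mathrm{se}_X(t)\quad\text{for some }X\in\{X_a(t),X',X''\}.$$
These sets are fixed at the end of Phase 2. By (P1), this has probability at most $3T^\beta/t$. Summing over $t$ and adding the polylogarithmically many slots in which $a$ is played, the expected number of missed rounds is $\widetilde O(T^\beta)$.

On $G$, take a round $t\ge\ell^3$ that is missed for no arm. By A.2, if it follows a commitment it has no regret. If it belongs to Phase 3, the leader is optimal. If it belongs to the fallback, the starting set contains an optimal arm. Lemma 4(i) now gives $\beta$-reliability.

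Finally let $d=1$. At a passed test, on $G$, we have $|\mu_{\hat a}(t)-\mu_a(t)|\le C\sqrt\ell$. Every round of Phase 3 is within $C\ell^4$ rounds of such a test or of round $1$, and gaps change by at most $2S$ per round. So the undiscarded means differ by at most $C\ell^4$ throughout Phase 3 and at the start of the fallback. Phase 3 therefore costs $\widetilde O(T^\beta)$, and the fallback costs $\widetilde O(\sqrt T)$ by Lemma 4(ii). ∎

## Appendix B. Proofs of Lemmas 1–3

Let $\nu'$ be obtained from $\nu$ by adding a polynomial $h$ to $\mu_a$. Put
$$I_t=\frac1{2\sigma^2}\sum_{t'\le t}h(t')^2\mathbf 1\{a_{t'}=a\},$$
and let $E$ be an event determined by the first $t$ rounds. Under $\nu$, the log-likelihood ratio of $\nu$ to $\nu'$ is $I_t$ plus a martingale with conditional variance process $2I_t$. Stopping before $I$ exceeds $x$ and applying Chebyshev's inequality gives
$$\mathbb P_\nu(E)\le e^{x+x^{2/3}}\,\mathbb P_{\nu'}(E)+2x^{-1/3}\qquad\text{if }I_t\le x\text{ on }E.\tag{7}$$
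The data-processing inequality gives
$$\mathbb E_\nu I_t\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2.\tag{8}$$
Below, $c=c_a$, $k=k_a$, and $Q_a$ is always computed with the gaps of $\nu$.

### B.1 Proof of Lemma 1

Fix $\rho\in(0,1)$, and choose $\delta>0$ with $(1+\delta/c)(1-\rho)<1$. Replace $\theta_a$ by any admissible vector whose last coordinate lies in $(\theta_{a^*,d},\theta_{a^*,d}+\delta)$. Such vectors form a nonempty open set, and the resulting $\nu'$ is diverging.

For large $t$, $|h(t)|\le(1+\delta/c)(\mu_{a^*}(t)-\mu_a(t))$. A sum of squares of nonnegative numbers is at most the square of their sum, so
$$2\sigma^2I_T\le C+(1+\delta/c)^2Q_a^2 .$$
On $E=\{Q_a\le(1-\rho)\sigma z\}$ we thus have $I_T\le(1-\rho')(d+1)\ell$ for some fixed $\rho'>0$.

On $E$, arm $a$ is never played in $[T/2,T]$. Under $\nu'$ this costs at least $T^{d+1}/C$, so consistency gives $\mathbb P_{\nu'}(E)\le T^{-d-1+o(1)}$. By (7), $\mathbb P_\nu(E)\to0$. Let $\rho\downarrow0$. ∎

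### B.2 Proof of Lemma 2

The design may choose its rounds adaptively, so we need finitely many alternatives that together defeat every cheap schedule. Write $\chi=\chi_{d,k}$ and $\|X\|=\sum_{x\in X}x^k$.

**Claim.** *For $\rho\in(0,1)$, there are $\rho'>0$ and a finite set $\mathcal P$ of monic degree-$d$ polynomials vanishing at $0$ such that $\|X\|\le(1-\rho)\chi$ implies $\sum_Xp^2\le1-\rho'$ for some $p\in\mathcal P$.*

By scaling, $M(Y)\le(\|Y\|/\chi)^{2d/k}$ for every multiset $Y$. Call a monic polynomial *flat* if it has no term $x^j$ with $2j<k$. Fix a set $X_0$ of $d+1$ distinct points with $\|X_0\|\le\rho\chi/2$.

Let $Y_r$ consist of $\lceil r^{1/2-k}\rceil$ copies of each of $r,2r,\dots,(d+1)r$, so that $\|Y_r\|\to0$ as $r\downarrow0$. Let $p_r$ attain $M(X\cup X_0\cup Y_r)$. Its values on $X_0$ bound its coefficients. Its values on $Y_r$ show that its coefficient $p_{r,j}$ satisfies $r^{1/2-k+2j}p_{r,j}^2\le C$. Hence a limit point $p$ of $p_r$ is flat, and
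$$\sum_{X\cup X_0}p^2\le(1-\rho/2)^{2d/k}<1 .$$
This $p$ lies in the compact set of flat monic polynomials with $\sum_{X_0}p^2\le1$, which does not depend on $X$. For $2j\ge k$ we have $\sum_Xx^{2j}\le\|X\|^{2j/k}$. So $p\mapsto(\sum_Xp^2)^{1/2}$ is Lipschitz on that set, uniformly in $X$. A fine finite net proves the claim.

Now take $\rho<1/2$, and choose $\delta>0$ with $(1+\delta)^2(1-\rho')<1$. Put
$$\bar\gamma=\sqrt{2(1-\beta)\ell},\qquad u=(\sigma\bar\gamma/c)^{1/d}T^{1-k/d},\qquad h_p(t)=(1+\delta)\sigma\bar\gamma\,p(t/u)\quad(p\in\mathcal P).$$
All coefficients of $h_p$ tend to zero, so the corresponding instance $\nu_p$ lies in $\mathcal E_d$. For $t\in[T/2,T]$, $h_p(t)=(1+\delta+o(1))cT^{k-d}t^d$. Thus, for some fixed $\delta'>0$, arm $a$ leads by more than $1$ on $[(1-\delta')T,T]$ under $\nu_p$.

Let $E=\{Q_a\le(1-2\rho)c\chi u^k\}$. On $E$, arm $a$ is not played in that interval, because $u=o(T)$. Reliability gives $\mathbb P_{\nu_p}(E)\le T^{\beta-1+o(1)}$.

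On $E$, the set $X=\{t/u:a_t=a\}$ has $\|X\|\le(1-\rho)\chi$. So $E$ is the union of the events $E_p=E\cap\{\sum_Xp^2\le1-\rho'\}$. On $E_p$, the information against $\nu_p$ satisfies $I_T\le(1+\delta)^2(1-\rho')(1-\beta)\ell$. By (7), each $\mathbb P_\nu(E_p)\to0$, and hence $\mathbb P_\nu(E)\to0$. Since $c\chi u^k=\Lambda_T(k,c)$, letting $\rho\downarrow0$ finishes the proof. ∎

### B.3 Proof of Lemma 3

Let $\omega_t=\mathbb P_\nu(a_t=a)$ and $N=\sum_t\omega_t$. Then $\mathbb E_\nu Q_a\ge cN$, so we need only consider horizons with $N\le\ell^3$. Fix $\delta\in(0,1-\beta)$, put $y_0=T^{\beta+\delta}$, and define
$$W_t=\ell^2I+\sum_{t'\le t}\omega_{t'}\psi(t')\psi(t')^\top,\qquad L_t=\psi(t)^\top W_t^{-1}\psi(t).$$
We claim that
$$\frac{(c+\delta)^2}{2\sigma^2L_t}\ge\log\frac t{y_0}+\frac{\delta\ell}2\qquad(y_0<t\le T).\tag{9}$$

We may assume that the left side is at most $2\ell$. Let $v=(c+\delta)W_t^{-1}\psi(t)/L_t$ and $h=v^\top\psi$. Then $h(t)=c+\delta$ and $v^\top W_tv=(c+\delta)^2/L_t$. In particular $\|v\|^2\le4\sigma^2/\ell$, so adding $h$ or $-h$ to $\mu_a$ gives an instance in $\mathcal E_d$.

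Markov's inequality for polynomials gives $\max|h'|\le(4d^2/t)\max|h|$ on $[t/2,t]$. So, after changing the sign of $v$ if necessary, $h\ge c+\delta/2$ on an interval $J\subset[t/2,t]$ of length at least $t/C$. Under the resulting $\nu'$, arm $a$ leads by at least $\delta/2$ on $J$.

Let $E$ be the event that $a$ is played in at most half the rounds of $J$. Then $\mathbb P_\nu(E)\ge1-C\ell^3/t$, while reliability gives $\mathbb P_{\nu'}(E)\le T^{\beta+o(1)}/t$, uniformly in $t$. By (8),
$$\frac{v^\top W_tv}{2\sigma^2}\ge\mathbb E_\nu I_t\ge\log t-\beta\ell-o(\ell),$$
which proves (9).

Let $D_t=\log\det W_t$. By (9), $L_t=O(1/\ell)$ for $t>y_0$, and so
$$D_t-D_{t-1}=-\log(1-\omega_tL_t)\le(1+o(1))\,\omega_tL_t .$$
Combining this with (9) and summing by parts,
$$N\ge(1-o(1))\frac{2\sigma^2}{(c+\delta)^2}\int_{y_0}^T\big(D_T-D_{\lfloor y\rfloor}\big)\frac{dy}y .$$
The first part of (P3) gives $D_{\lfloor y\rfloor}\le m\log y+C\log\ell$. Since $\psi(t)^\top W_T^{-1}\psi(t)\le L_t\le1$ on $[T/2,T]$, the second part gives $D_T\ge m\ell-C$. The integral is therefore at least $\frac m2(1-\beta-\delta)^2\ell^2-o(\ell^2)$. Let $\delta\downarrow0$. ∎

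## Appendix C. Proof of Theorem 3

Here $z=2\sqrt\ell$ and $\eta=\ell^{-1/8}$.

**Lower bound.** Suppose the Bayes regret is at most $(1-\rho)(K-1)\sigma z$ along a sequence of horizons, for some $\rho>0$. Pass to a subsequence on which $\sum\ell^{-1/2}<\infty$. Then $\sum R_\nu(T)/\ell$ has finite prior mean, so $R_\nu(T)=o(\ell)$ along it for Lebesgue-almost every $\nu$.

By Fubini's theorem, for almost every $\nu$ and every $a$, almost every replacement of $\theta_a$ also has this property. The proof in B.1 needs only one such replacement from an open set. So $\liminf R_\nu(T)/(\sigma z)\ge K-1$ along the subsequence for almost every $\nu$. Fatou's lemma gives a contradiction.

**The design.** Let $H=\lceil\ell^8\rceil$ and $n=\lceil\ell^{1/3}\rceil$. Play arbitrarily before round $K$, and then as follows.

- At rounds $u=K,2K,4K,\dots$ up to $H-K$, hold a *survey*, which plays each unflagged arm once. Flag an arm if it trails the survey's winner by an amount $y_a\ge\ell^{1/4}$.
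- For an arm flagged at $u$, compute $(1+\eta)\sigma zu/y_a$. If this is at most $H/2$, play the arm once, in the first free round $t_a$ after both this time and the survey.
- All other rounds up to $H$ are *ordinary* and go to the latest winner.
- At round $H$, discard $a$ if the average outcome of the $n$ ordinary rounds following $t_a$ exceeds $r_{t_a}$ by at least $(1+\eta/2)\sigma z$. Then run the fallback on the remaining arms, or play arbitrarily if there are none.

**Discards are correct.** Let $G$ consist of items 2–4 of A.1, together with the event that each of these averages has noise at most $C\sqrt{\ell/n}$. Each noise sum is a martingale with $n$ terms, so $\mathbb P(G^c)=O(T^{-2})$.

Only $O(\log\ell)$ rounds are not ordinary. The averaged rounds therefore lie within $2n$ of $t_a$. On $G$, a discarded arm trails some arm at $t_a$ by at least $\eta\sigma z/2-O(\ell^{1/3})>2S$. That arm is steeper and dominates it from then on.

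**Regret.** Let $b_a$ be the slope deficit of $a$ relative to the steepest arm $a^*$, and let $b=\min_{a\ne a^*}b_a$. Put $q=\ell^{1/20}$, and let $A$ be the event that all noise variables up to round $H$ are at most $q$ in absolute value. Its complement is negligible. On $A\cap G$, a survey outcome equals $\theta_{a,1}u+O(q)$, and the following statements hold uniformly in $\nu$.

- The steepest arm is never flagged, and every winner has $b_au=O(q)$. So an ordinary round costs $O(q)$, and costs nothing after time $Cq/b$.
- Every surveyed arm has $b_au=O(\ell^{1/4})$, so the surveys cost $O(\ell^{1/4}\log\ell)$.
- A flagged arm has $y_a=b_au+O(q)$. If it is played again, then $b_at_a=(1+\eta+o(\eta))\sigma z$. That round costs $(1+o(1))\sigma z$, and the arm is discarded.
- Every undiscarded arm has $b_aH\le C\sqrt\ell$. So the fallback costs nothing unless $b\le C\sqrt\ell/H$. In that case Lemma 4(ii) bounds its cost by $C\ell^2b^{-1/2}$.

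On $A^c\cap G$, the total regret is at most $CH^2+C\ell^2b^{-1/2}$.

A bounded prior density gives $P(b\le x)\le Cx$. Hence
$$\int q\min\{H,q/b\}\,dP\le Cq^2\log H,\qquad \int_{\{b\le x\}}b^{-1/2}\,dP\le C\sqrt x .$$
All terms other than the at most $K-1$ rounds $t_a$ therefore average to $o(\sqrt\ell)$. ∎

## Appendix D. Proof of Theorem 4

Let $c$ be the absolute difference of the two slopes.

**Upper bound.** Alternate the arms for $n=\lceil B^{1/3}\rceil$ rounds and fit both. Let $\tilde c$ be the absolute fitted slope difference, clipped to $[\max\{2B/T,1/B\},2S]$, and put $\tau=\lceil B/\tilde c\rceil$. Play the apparently steeper arm in the rounds $(n,\tau)$, and estimate its slope by least squares on them. Play the other arm $a$ in round $\tau$, and estimate its slope by $(r_\tau-\hat\theta_{a,0})/\tau$, using the pilot intercept. Afterwards play the arm with the larger estimated slope. Let $\hat g$ be $t_T$ times the estimated slope of arm 1 minus that of arm 2.

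All estimates below are uniform on $U$. We have $\tau\ge B/(2S)$, the pilot intercept has variance $o(1)$, and the least-squares slope has variance $O(B^{-3})$. So $B$ times the error in the slope difference equals $\pm\varepsilon_{a,\tau}B/\tau$ plus a term that is $o(1)$ in $L^2$. The ratio $B/\tau$ is bounded and tends to $c$ in probability. Ignoring the intercepts adds a relative error of $O(1/T)=o(1/B)$. Hence $\mathbb E_\nu(\hat g/g-1)^2=(1+o(1))\sigma^2/B^2$.

The pilot costs $O(B^{2/3})$. With probability $1-O(e^{-\sqrt B/C})$ its slope errors are at most $B^{-1/4}$, and then the rounds $(n,\tau]$ cost $(1+o(1))B$. Otherwise they cost $O(B^4)$. The final choice is wrong with probability $O(e^{-B^2/C})=o(T^{-2})$. So the regret is $(1+o(1))B$.

**Lower bound.** Take the center of $U$, and let $a$ be its less steep arm. Add $\xi\sim N(0,1/B)$ to the slope of $a$. Whatever the design, the posterior of $\xi$ is Gaussian with precision $J=B+\sigma^{-2}\sum_{t:a_t=a}t^2$. So every estimator of $\xi$ has Bayes mean squared error at least $\mathbb E[1/J]$.

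Fix a small $\delta>0$ and let $F=\{|\xi|\le\delta\}$, on which the instance lies in $U$. On $F$, arm $a$ trails by at least $(c-2\delta)t$ for all $t\ge C$. With $Q=\sum_t\Delta_t$, this gives
$$\sqrt J\le\sqrt B+C+\frac Q{\sigma(c-2\delta)} .$$
Jensen's inequality, applied conditionally on $F$, yields $\mathbb E[1/J]\ge(1-o(1))\sigma^2(c-2\delta)^2/B^2$.

An estimator $\hat g$ gives an estimator of $\xi$ with absolute error $|\hat g-g|/t_T$. Clip it to $[-\delta,\delta]$. On $F$, its error is at most $(c+2\delta)|\hat g/g-1|$. The complement of $F$ contributes $O(e^{-B/C})$ to its mean squared error. Therefore
$$\sup_{\nu\in U}\mathbb E_\nu(\hat g/g-1)^2\ge(1-o(1))\frac{(c-2\delta)^2}{(c+2\delta)^2}\cdot\frac{\sigma^2}{B^2}.$$
Let $\delta\downarrow0$. ∎
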